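# On the Locality of Graph Models that are Stable under Edge Rewiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph convolutional neural networks (GCNNs) are known to be stable when edges of the input graph are rewired. Much less is known about the converse question of which models can be stable at all. We answer it for random regular graphs of any fixed degree. Consider any node classifier, with no restriction on its architecture or running time, for which one random rewiring changes a vanishing fraction of the predictions. We prove that the local statistics of its output are reproduced, to any accuracy, by a GCNN with random input features whose size does not depend on the graph. The stability hypothesis cannot be weakened. Consequently, no stable model outperforms local algorithms on any local optimisation problem, and neither does any normalised polynomial of degree $o(n)$.

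## I. Introduction

Models for graph-structured data range from GCNNs, in which each node sees a bounded neighbourhood, to spectral methods and global attention, in which each node sees the whole graph. Locality has a cost. On sparse random graphs of large degree, local models find independent sets of only half the optimal size [7], [8].

In return, locality gives robustness. Kenlay, Thanou and Dong [1] bound the change in the output of a GCNN under double edge rewiring. For a fixed network on a graph of bounded degree, one rewiring affects a bounded number of the $n$ nodes.

Bounds of this kind concern one architecture at a time, and they do not say what robustness itself costs. In particular, they leave open whether some other model could be more powerful than every GCNN and still be robust in a weaker sense, with one rewiring allowed to affect $\sqrt n$ or even $n/\log\log n$ nodes.

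Our main goal is to show that on random regular graphs no such model exists. We study the information about a labelling that survives at long range after a small fraction of the edges has been deleted. We show that everything else can be generated locally, and that the long-range information is rigid. We then show that a stable model cannot carry rigid information.

## II. Related work

Stability bounds for graph filters and GCNNs were given in [3], [4]. They were expressed in structural terms in [1], [2] and averaged over signals in [5]. These are sufficient conditions for given architectures. Our measure of stability is the rewiring analogue of the average sensitivity of Varma and Yoshida [6].

The closest results come from the overlap gap method. Gamarnik and Sudan [7] and Rahman and Virág [8] bounded the independent sets found by local algorithms. Gamarnik, Jagannath and Wein [9] and Wein [10] extended these bounds to low-degree polynomials through their stability, and showed that such polynomials simulate local algorithms. Huang and Sellke [11] reached degree $o(n)$. These results treat particular objectives, and on sparse graphs they match local algorithms only as the degree tends to infinity. In dense models, exact thresholds are known for Lipschitz algorithms on spin glasses [12] and for constant-degree polynomials in rank-one estimation [13]. Our reduction holds for every local objective, at every fixed degree, and for the whole range $o(n)$.

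Several ideas in the proof come from elsewhere. The counting bound and the entropy $f$ below are those of Bowen [14] and of Backhausz and Szegedy [15]. The link between long-range information on a tree and isolated clusters of solutions is due to Mézard and Montanari [16]. Its role as a barrier for algorithms is developed in [17] and [11]. We also use the random-radius partition of [18].

## III. Problem formulation

Fix a degree $d\ge3$ and a number of classes $c$. Let $\mathcal G$ be a uniformly random $d$-regular graph on $n$ nodes. A *random rewiring* picks two distinct edges $(u,v)$, $(u',v')$ uniformly, with random orientations, and replaces them by $(u,u')$, $(v,v')$. As in [1], it is admissible if neither of $u,v$ is adjacent to $u'$ or $v'$. Otherwise nothing is done. Call the result $\mathcal G'$.

A *classifier* $\Phi$ is any map from graphs to labellings in $[c]^n$. It may use node identities and an independent random seed, which is held fixed when the graph is rewired. Its sensitivity is
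$$\delta(\Phi)=\tfrac1n\,\mathbb E\,\#\{u:\Phi(\mathcal G)_u\ne\Phi(\mathcal G')_u\}.$$
A sequence $\Phi_n$ is *stable* if $\delta(\Phi_n)\to0$.

This covers models with class probabilities $\mathbf Y\in\mathbb R^{n\times c}$ that satisfy $\mathbb E\|\mathbf Y(\mathcal G)-\mathbf Y(\mathcal G')\|_F^2=o(n)$. Sampling each class with a fixed uniform variable gives a stable classifier, by Cauchy–Schwarz. The same is true of real outputs that are clipped and rounded to a randomly shifted grid.

The *local statistics* $\mathrm{st}_R(\mathcal G,\sigma)$ of a labelling $\sigma$ are the law of the labelled ball of radius $R$ around a uniform node. A *local rule* computes each label by a fixed isomorphism-invariant function of a bounded ball whose nodes carry independent random seeds. A GCNN has independent identically distributed input features and layers
$$\mathbf X^{(l)}=\mathrm{ReLU}\big(\mathbf X^{(l-1)}\mathbf\Theta_0^{(l)}+\tilde{\mathbf\Delta}\mathbf X^{(l-1)}\mathbf\Theta_1^{(l)}+\mathbf 1\mathbf b_l^\intercal\big),$$
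where $\tilde{\mathbf\Delta}=(\mathbf A+\mathbf I)/(d+1)$ is the normalised augmented adjacency matrix. It predicts the class with the largest output.

**Theorem 1.** *For all $d,c,R$ and $\varepsilon>0$ there is a finite list of GCNNs $\Psi_1,\dots,\Psi_m$ such that every stable sequence of classifiers satisfies*
$$\mathbb P\Big(\min_j\big\|\mathrm{st}_R(\mathcal G,\Phi_n(\mathcal G))-\mathrm{st}_R(\mathcal G,\Psi_j(\mathcal G))\big\|_{TV}\le\varepsilon\Big)\to1 .$$

The list depends neither on $n$ nor on $\Phi_n$. Sec. IV defines the long-range information, which we call the tail. Sec. V shows how to sample locally once the tail is given, and Sec. VI shows that the tail is rigid. Sec. VII combines these results.

We work in the configuration model, where $\mathcal G$ comes from a uniform matching of $dn$ half-edges and every rewiring is carried out. This is enough. The matching gives a simple graph with probability bounded away from zero, and that graph is uniform [22]. A rewiring of a simple graph is inadmissible with probability $O(1/n)$, and rewiring is reversible. So a stable classifier remains stable if we let it output a constant labelling on all other multigraphs.

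## IV. Information across an edge

Let $\mathbb T$ be the $d$-regular tree. Give every edge an independent uniform *mark* $U_e\in[0,1]$, and write $\mathcal G_s$ and $\mathbb T_s$ for the subgraphs of edges with $U_e\le s$. Fix $p\in(0,1)$ and put
$$\gamma=(1-p)/3,\qquad p^+=p+\gamma,\qquad p^*=p+2\gamma .$$
These thresholds split the edges into four classes. Given the class of each half-edge, the four matchings $M_1,\dots,M_4$ are independent and uniform. Edges of $\mathbb T_p$ are called *open*.

A random finite-valued labelling of the root cluster of $\mathbb T_{p^*}$ is *attainable* if, along a subsequence, it is the local limit in probability of labelled graphs whose underlying graph has law within relative entropy $o(n)$ of that of $\mathcal G_{p^*}$. Thus we may condition on events of probability $e^{-o(n)}$, and weak limits of attainable laws are attainable. A sequence of labellings is attainable if each finite part of it is. Marks in $[0,p^*]$ are always added afterwards, independently. As for any local limit, the law seen from a typical directed edge is invariant under reversing that edge.

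**Lemma 1.** *Let $M$ be a random perfect matching of $2m$ points and $\lambda$ a random colouring of the points from a fixed finite palette. Let $\pi$ be the empirical law of the two colours on a directed edge of $M$, and $I(\pi)$ their mutual information. Then*
$$I(M;\lambda)+\mathrm{KL}(M\,\|\,\mathrm{uniform})\ge m\,\mathbb E I(\pi)-O(\log m).$$

*Proof.* Fix $\lambda$. By Stirling's formula, a uniform matching produces a given $\pi$ with probability $\exp(-mI(\pi)+O(\log m))$. There are $m^{O(1)}$ possible $\pi$, so $e^{mI(\pi)}$ has mean $m^{O(1)}$ under the uniform law. The left side of the claim is the mean relative entropy of $M$ given $\lambda$ from the uniform law. The Donsker–Varadhan inequality finishes the proof. ∎

For a directed edge $e$ write $\bar e$ for its reversal. For edge weights $\varphi\ge0$, let $\varphi_r(e)$ be the total weight of the edges exactly $r$ steps behind $e$.

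**Lemma 2.** *For every $r$ there is $\delta_r>0$ with the following property. Let an edge set $B$ and weights $\varphi\ge0$ be equivariant measurable functions of an attainable sequence and the marks. If $\mathbb P(e\in B)\le\delta_r$, then*
$$\mathbb E\big[\min\{\varphi_r(e),\varphi_r(\bar e)\};\,e\in B\big]\le2\,\mathbb E\varphi_e .$$

*Proof.* By approximation we may take $B$ and $\varphi$ local and bounded, and work on the finite graph.

Fix $\eta>0$. The expected number of sets of $s$ nodes spanning at least $(1+\eta)s$ edges is at most $(C(s/n)^\eta)^s$. Exponentially unlikely events remain unlikely after a change of law of relative entropy $o(n)$. So for some $\delta'>0$, with high probability, every set of $s\le\delta'n$ nodes spans at most $(1+\eta)s+o(n)$ edges.

Since there are few short cycles, any edge set $E$ has only $o(n)$ components that contain a cycle. Apply the last bound to the union of these components. If $|E|\le\delta'n/2$, it shows that $E$ becomes a forest after deleting at most $\eta|E|+o(n)$ edges.

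Now let $E$ consist of the edges within $r$ steps of $B$. Give $u\in E$ the weight $\psi_u=\sum\varphi_r(e)$, summed over directed edges $e$ within $r$ steps of $u$. Then $\sum\psi\le C_r\sum\varphi$. Take a spanning forest of $E$ of maximum weight. Applying the previous paragraph to the level sets of $\psi$, the omitted edges have weight at most $\eta C_r\sum\varphi+o(n)$. This bounds the contribution of all $e\in B$ within $r$ steps of an omitted edge.

For the other $e\in B$, root each tree of the forest and use the side of $e$ away from the root. An edge has at most one ancestor $r$ steps above it, so these $e$ contribute at most $\sum\varphi$. Choose $\eta=1/C_r$ and then $\delta_r$ small. ∎

From here on, $\sigma$ has an automorphism-invariant law $\nu$ on $[c]^{\mathbb T}$, is independent of the marks, and has attainable restriction to the cluster of $\mathbb T_{p^*}$. Entropies and informations on the tree are conditional on the marks and then averaged, and $\sigma$-algebras are identified up to null sets. The total correlation $\mathrm{TC}$ of a family is the relative entropy of its joint law from the product of its marginals.

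For $e=(x,y)$, the *branch* of $e$ is the component of $x$ in $\mathbb T_p-e$. Let $\mathcal B_e$ be generated by the labels on this branch, and $\mathcal B_e^r$ by those at depth at least $r$. The *tail* of the branch is $\mathcal T_e=\bigcap_r\mathcal B_e^r$. The tail $\mathcal T$ of a whole cluster of $\mathbb T_p$ is defined in the same way.

**Lemma 3.** *The following hold.*

1. $I(\mathcal B_e;\mathcal B_{\bar e})\le 2\log c/(d\gamma)$.
2. *$\mathcal T$ is generated by the $\mathcal T_u$ for the open edges $u$ entering any given node. Likewise $\mathcal T_e$ is generated by the $\mathcal T_u$ for the open edges $u\neq\bar e$ entering $x$.*
3. $I(\mathcal B^r_e;\mathcal B^r_{\bar e}\mid\mathcal T_e\vee\mathcal T_{\bar e})\to0$ *as* $r\to\infty$.

*Proof.* Colour each half-edge of class 3 by its labelled branch to depth $r$. Given $\mathcal G_p$ and its marks, this colouring has entropy at most $n\log c$. Apply Lemma 1 to $M_3$, which has about $d\gamma n/2$ edges, and let $r\to\infty$. This gives (1).

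By (1) and the chain rule, the branches at a node have a joint density with respect to the product of their laws. Under a product law, the intersection of the joins of decreasing $\sigma$-algebras is the join of their intersections. This gives (2).

Reverse martingale convergence of the densities gives $I(\mathcal B^r_e;\mathcal B^r_{\bar e})\to I(\mathcal T_e;\mathcal T_{\bar e})$. The difference between these two quantities bounds the one in (3). ∎

With balls $B_L$ and neighbours taken in $\mathbb T_p$, define
$$f_L(\sigma)=H(\sigma_{B_L(x)})-\tfrac12\sum_{y\sim x}H(\sigma_{B_L(x)\cap B_L(y)}).$$
Expand both terms into branches. The entropies of single branches cancel by reversal symmetry. Hence, whenever the information across an edge is finite, $f_L$ converges to
$$f(\sigma)=H(\sigma_x)-\mathrm{TC}\big(\sigma_x,(\mathcal B_e)_{e\text{ open, entering }x}\big)+\tfrac{dp}2\,I(\mathcal B_e;\mathcal B_{\bar e}).\tag{1}$$
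The same holds conditionally on side information that is common to the cluster, such as $\mathcal T$.

We also use the following chain rule. If $\mathcal A_i\subseteq\mathcal B_i$ and $\mathcal A=\bigvee_i\mathcal A_i$, then
$$\mathrm{TC}((\mathcal B_i))=\mathrm{TC}((\mathcal A_i))+\sum_iI(\mathcal B_i;\mathcal A\mid\mathcal A_i)+\mathrm{TC}((\mathcal B_i)\mid\mathcal A).\tag{2}$$

## V. Local sampling given the tail

We approximate $\nu(\cdot\mid\mathcal T)$ by a Markov field and sample that field one edge at a time. The next lemma is used to ensure that the approximation creates no long-range dependence of its own.

**Lemma 4.** *Let $(\mathcal L_q)$ and $(\mathcal R_q)$ be filtrations on a compact interval, with finite mutual information. Divide the interval into $N$ equal steps, and put $\iota_j=I(\mathcal L_{q_{j+1}};\mathcal R_{q_{j+1}}\mid\mathcal L_{q_j}\vee\mathcal R_{q_j})$. For every $\eta>0$ and all large $N$, at least $N/4$ indices satisfy $\iota_j\le\eta/N$.*

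*Proof.* Let $P$ be the joint law and $Q$ the product of its two marginals. Choose a finite partition on each side, and a strictly positive density $\tilde w$ depending only on these partitions, such that $\mathrm{KL}(P\|\tilde wQ)\le\eta/8$.

Let $a_j$ and $b_j$ be the conditional laws of the two partitions given $\mathcal L_{q_j}$ and $\mathcal R_{q_j}$ respectively. They are bounded martingales in their own filtrations. Put $g(a,b)=\log(a^\intercal\tilde wb)$ and
$$\ell_j=g(a_{j+1},b_{j+1})-g(a_{j+1},b_j)-g(a_j,b_{j+1})+g(a_j,b_j).$$
Under $\tilde wQ$, this is the log-density of the $j$th joint step with respect to the product of its conditional marginals. Mutual information is the least relative entropy from a product law. So the chain rule gives, for any index set $A$,
$$\sum_{j\in A}\iota_j\le\eta/8+\mathbb E_P\sum_{j\in A}\ell_j .$$

Let $A$ consist of the indices with $\mathbb E|\Delta a_j|^2\le2/N$. There are at least $N/2$ of them. As $g$ is smooth, $|\ell_j|\le C|\Delta a_j||\Delta b_j|$. Under $Q$ the two martingales are independent. Taylor expansion in each argument then bounds both $\mathbb E_Q\ell_j^2$ and $\mathbb E_Q|\mathbb E_Q[\ell_j\mid\text{past}]|$ by $C\,\mathbb E|\Delta a_j|^2\,\mathbb E|\Delta b_j|^2$.

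These bounds sum to $O(1/N)$ over $A$. So $\sum_A\ell_j\to0$ in $Q$-probability, and hence in $P$-probability. The sum is dominated by the quadratic variations of $a$ and $b$, which are bounded in $L^2(P)$. Thus its mean tends to zero and $\sum_A\iota_j\le\eta/4$ for large $N$. Markov's inequality gives the claim. ∎

A *Markov field* on a graph $\Gamma$ assigns to each node a law $\mu_x$ on a finite set of states. A state $s_x$ has a component $s_{x,e}$ for each incident edge, and both ends of $e$ give this component the same law $\mu_e$. A configuration whose components agree across every edge has weight $\prod_x\mu_x/\prod_e\mu_e$. On a tree these weights form a probability law $\mu$.

Fix $r$. For an edge $e$, let $a$ and $b$ be the components on the edges $r$ steps away on its two sides. Let $w(a,b)=\mu(a,b)/(\mu(a)\mu(b))$, and let $\beta_e$ be the total variation distance between $\mu(a,b)$ and $\mu(a)\mu(b)$.

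**Lemma 5.** *For all $r$ and $\varepsilon>0$ there is a local rule with the following property. Given a Markov field on a graph of maximum degree $d$ and sufficiently large girth, it outputs states $s_x\sim\mu_x$ and a set $F$ of edges on which they agree, such that $\mathbb P(e\notin F)\le\beta_e+\varepsilon$ and*
$$H(s,F)\ge\sum_xH(\mu_x)+\mathbb E\sum_{e\in F}\log\mu_e(s_e)-2\sum_e\beta_e\log\frac1{\beta_e}.\tag{3}$$

*Proof.* Given $F$, form a graph $\Gamma_F$ as follows. Keep the nodes of $\Gamma$, which we call real, and the edges of $F$. For each real $x$ and each edge $xy\notin F$, attach to $x$ a private virtual copy of $xy$ and of the part of $\Gamma$ behind $y$, to a large depth $D$. Let $\mu_F$ be the weight on $\Gamma_F$. Start with $F=\emptyset$ and a sample from the probability law $\mu_\emptyset$.

Each edge picks one of $N$ rounds at random, and abstains if another edge within $2r+2$ steps picks the same round. For large $N$ it abstains with probability at most $\varepsilon$. The other edges are treated one at a time, round by round, in random order within a round. We condition on this schedule.

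Every copy of an untreated edge has a near side, which contains real nodes, and a far side. Its *zone* is the whole far side together with the near side up to the edges $r$ steps away. To treat $e=xy$, do the following.

1. For each copy of $e$ with no real endpoint, resample its zone from $\mu_F$ given the rest.
2. Read the boundary values $a$ of the zone at $x$ and $b$ of the zone at $y$. With probability $\min\{1,w(a,b)\}$, discard the two far sides, add $e$ to $F$, and resample the region between $a$ and $b$ from $\mu$ given $(a,b)$.
3. Otherwise $x$ draws $b'$ with probability proportional to $(w(a,b')-1)_+\mu(b')$ and resamples its zone from $\mu$ given $(a,b')$. The node $y$ acts symmetrically.

*Marginals.* Suppose first that $\Gamma$ is a finite tree and the virtual copies are complete. The component of each real node $z$ in $\Gamma_F$ is then a copy of $\Gamma$. We claim that its configuration always has law $\mu$.

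Before $e$ is treated, the data held on its two sides are independent. Say $z$ is on the side of $x$, and condition on all data on that side. The far boundary value used by $x$ has law
$$\mu(b)\big(\min\{1,w\}+(w-1)_+\big)=\mu(b\mid a).$$
By the Markov property, the zone at $x$ is therefore resampled from its conditional law. If $z$ is not in the component of $x$, step 1 does the same to the component of $z$. In both cases the same $\mu$-preserving kernel is applied, which proves the claim. It also follows that step 3 occurs with probability $\beta_e$.

In one round, information moves at most $2r+2$ steps towards any real node. So for $D$ large compared with $Nr$ the rule is local, and the same conclusions hold on graphs of large girth.

*Entropy.* Let $P$ be the current law of the whole configuration together with $F$, and put $\mathcal K=\mathbb E\log(P/\mu_F)$. Initially $\mathcal K=0$. Suppose a step with kernel $K$ satisfies
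$$\mu_F(s)K(s,s')=\kappa(s,s')\,\mu_{F'}(s')K^*(s',s)$$
for some probability kernel $K^*$. By Jensen's inequality, it increases $\mathcal K$ by at most $\mathbb E\log\kappa$.

Let $K^*$ redraw the old zones from their conditional laws. Then $\kappa=1$ in step 1 and $\kappa=\min\{1,w\}/w\le1$ in step 2. In step 3, $\kappa\le1/(\beta(a)\beta(b))$, where $\beta(a)$ and $\beta(b)$ are the probabilities of step 3 given $a$ and given $b$. By concavity, $e$ adds at most $2\beta_e\log(1/\beta_e)$ to $\mathcal K$.

Summing out the virtual nodes can only decrease $\mathcal K$, and it leaves the weight $\prod_x\mu_x/\prod_{e\in F}\mu_e$. This is (3). ∎

**Proposition 1.** *For all $R$ and $\varepsilon>0$ there is a local rule that turns $(\sigma,U)$ into a labelling $W$ with the following properties.*

1. *Given $(\sigma,U)$, the law of $W$ on $B_R(x)$ is within $\varepsilon$ of $\nu(\cdot\mid\mathcal T)$ in mean total variation.*
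2. *On labelled graphs converging locally to $\sigma$, the entropy of $W$ given the input is at least $n(f(\sigma\mid\mathcal T)-\varepsilon)-o(n)$.*

*If $\mathcal T$ is trivial, the rule does not read $\sigma$.*

*Proof.* Throughout we condition on the tail $\mathcal T$ of the $\mathbb T_p$ cluster. For $q\le p$, let $f_L(q)$ and $f(q)$ be defined on $\mathbb T_q$, and let $I_q$ be the information between the two $\mathbb T_q$ branches of an open edge. Fix a small $\beta>0$. By Lemma 3(3), choose $r_0$ so that the two sides have information at most $\beta^2$ beyond depth $r_0$. Let $\eta$ be small in terms of $\beta$ and $r_0$.

*Choice of $q$.* Apply Lemma 4 on a short interval ending at $p$. The filtration on each side is generated by its marks, its tail and the labels on its $\mathbb T_q$ branch. Since $I_q$ is monotone and bounded, we get $q_0<q_1$ near $p$ with $I_{q_1}-I_{q_0}\le\eta$ and $\iota\le\eta\Delta$, where $\Delta=q_1-q_0$.

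Let $K$ be the information between the $q_1$ branch on one side and the $q_0$ branch on the other, given the $q_0$ branch on the first side. By (2), $I_{q_1}-I_{q_0}=2K+\iota$.

Consider the total correlation in (1). Enlarging the existing branches from $q_0$ to $q_1$ raises it by at most $dq_0K+d\iota$, again by (2). Adding the new branches raises it by at most $d\Delta I_{q_1}$. The terms in $K$ cancel in (1), and we obtain
$$f(q_0)-f(q_1)\le\tfrac d2\Delta I_{q_1}+d\iota\le\tfrac d2\Delta(I_{q_0}+3\eta).\tag{4}$$

Let $\mu$ be the Markov field on $\mathbb T_q$ in which $\mu_x$ is the law of $\sigma$ on $B_L(x)$, with edge components given by restriction to $B_L(x)\cap B_L(y)$. Let $\mu^{-e}$ be the same construction after deleting $e$.

The two fields differ in finitely many factors. Each factor of either field depends on a set on which $\mu$ has the true marginal. So $\mathrm{KL}(\mu\|\mu^{-e})$ is the total change in the summands of $f_L$ caused by deleting $e$. Russo's formula and mass transport give
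$$-f_L'(q)=\tfrac d2\,\mathbb E\,\mathrm{KL}(\mu\|\mu^{-e}).$$
Since $\mu^{-e}$ is a product over the two sides of $e$, this relative entropy bounds the information $I_\mu$ across $e$. By (4), for every large $L$ there is $q\in[q_0,q_1]$ with $\mathbb EI_\mu\le I_{q_0}+4\eta$.

*The field has little long-range dependence.* Choose $r_1$ so that the top $r_1$ levels of two opposite $q_0$ branches share information at least $I_{q_0}-\eta$. Take $L>r_0+r_1$, so that $\mu$ has the true marginals on the sets used below.

By the chain rule, under $\mu$ a branch shares mean information at most $5\eta$ with its complement, given its own top $r_1$ levels. Apply this to each branch that starts at depth $r_0$ from $e$. The two sides of $e$ beyond depth $r_0$ then have mean information at most $\beta^2+C_{r_0}\eta\le2\beta^2$ under $\mu$. By Pinsker's inequality, $\mathbb E\beta_e\le\beta$ for $r=r_0+L+1$.

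*Sampling.* Apply Lemma 5, and let $W_x$ be the label of $x$ in $s_x$. We may assume $L\ge R$. If all edges of $B_R(x)$ lie in $F$, then $W$ agrees with $s_x$ on that ball. This gives (1) when $\beta$ and $p-q_0$ are small.

Let $s_x^y$ be the part of $s_x$ behind the neighbour $y$. The states $s$ are determined by $W$, $F$ and the $s_x^y$ with $xy\notin F$. Encoding the last of these by their marginal laws gives
$$H(W)\ge H(s,F)-H(F)+\mathbb E\sum_{(x,y):\,xy\notin F}\log\mu(s_x^y).$$
Let $i_{xy}$ be the log-density of the two halves of $s_{x,xy}$ with respect to the product of their laws. For $e=xy\in F$,
$$\log\mu_e(s_e)=\log\mu(s_x^y)+\log\mu(s_y^x)+\tfrac12(i_{xy}+i_{yx}).$$
Substitute this in (3) and use the exact marginals. We get
$$H(W)\ge nf_L(q)-\tfrac12\sum_{(x,y)}\mathbb E[i_{xy};\,xy\notin F]-H(F)-2\sum_e\beta_e\log\frac1{\beta_e}-o(n).$$
The densities $e^{i_{xy}}$ are conditional expectations of one density of finite relative entropy. So the positive parts of $i_{xy}$ are uniformly integrable in $L$ and $q$, and all three error terms are small multiples of $n$ when $\beta$ is small. Also $f_L(q)\ge f_L(p)\to f(\sigma\mid\mathcal T)$. This gives (2).

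Finally, the laws $\mu_x$ are measurable functions of $(\sigma,U)$ rather than local ones. Replace them by local functions that are close in mean, and restore equality of the edge marginals by maximal couplings. Also delete the $o(n)$ edges on short cycles. With $L$ and $r$ fixed, the bounds above are continuous in these finitely many laws. Recording the components altered by the couplings costs arbitrarily little entropy per node. If $\mathcal T$ is trivial, the laws $\mu_x$ do not depend on $\sigma$. ∎

## VI. Rigidity of the tail

Let $\sigma^1,\sigma^2,\dots$ be an attainable exchangeable sequence, each term of which has law $\nu$. By de Finetti's theorem, the terms are independent given their empirical law $Z$. Write $\mathcal Z=(Z,U)$ and $\sigma=\sigma^1$.

Let $S_r(e)$ be the set of edges $r$ steps behind $e$ in $\mathbb T_{p^+}$, directed towards $e$. Let $\mathcal T_e^+$ be generated by all $\mathcal T_u$ with $u\in S_r(e)$ and $r\ge1$. For a typical edge of $\mathbb T_{p^*}$, define
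$$J=I(\mathcal T_e;\mathcal T_{\bar e}\mid\mathcal Z),\qquad J^+=I(\mathcal T^+_e;\mathcal T^+_{\bar e}\mid\mathcal Z).$$
Neither quantity depends on the mark of $e$, and $J\le J^+$. We first show that a small amount of tail information cannot survive the deletion of edges.

**Proposition 2.**

1. *For every $\varepsilon>0$ there is $\eta_0=\eta_0(\varepsilon,d,p)>0$ such that $J^+\le\eta_0$ implies $J\le\varepsilon J^+$.*
2. *If $J^+=0$, then all tails are trivial given $\mathcal Z$. This also holds when $Z$ is replaced by a constant.*

*Proof.* Take $e\in\mathbb T_{p^+}$ and condition on $\mathcal Z$. For $u\in\mathbb T_{p^+}$, let $w_u$ be the density of the joint law of $(\mathcal T_u^+,\mathcal T_{\bar u}^+)$ with respect to the product of its marginals. Put $i_u=\log w_u$, and let $I_u$ be its conditional mean. Let $N$ be the sum of $I_u$ over the edges within $r$ steps of $e$, so that $\mathbb EN\le C_rJ^+$.

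Let $\omega$ record which of these edges are open. Let $S^\omega\subseteq S_r(e)$ be the set of edges joined to $e$ by an open path. Each edge of $S_r(e)$ belongs to it with probability $\theta^r$, where $\theta=p/p^+<1$. By Lemma 3(2),
$$\mathcal T_e^+=\bigvee_{u\in S_r(e)}\mathcal T_u^+,\qquad\mathcal T_e\subseteq\bigvee_{u\in S^\omega}\mathcal T_u^+.\tag{5}$$
The first identity holds for every $r$. Hence the $\sigma$-algebras $\mathcal T_u^+$, and with them $w_u$ and $I_u$, do not depend on $\omega$. We may therefore average over $\omega$ with everything else fixed.

We use one fact about independent variables indexed by $S_r(e)$. If $g^\omega$ is Hilbert-valued and depends only on the variables in $S^\omega$, then
$$\mathrm{Var}(\mathbb E_\omega g^\omega)\le\theta^r\,\mathbb E_\omega\mathbb E\|g^\omega\|^2.\tag{6}$$
Indeed, the Hoeffding component of $g^\omega$ indexed by a nonempty set vanishes unless that set lies in $S^\omega$. Applying Cauchy–Schwarz to each component gives (6).

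To prove (2), note that $J^+=0$ makes the $\mathcal T_u^+$ with $u\in S_r(e)$ independent. Let $h$ be a bounded centred function of $\sigma$, and put $g^\omega=\mathbb E[h\mid\mathcal T_e]$. By (6),
$$\mathbb E_\omega\|g^\omega\|^2=\langle h,\mathbb E_\omega g^\omega\rangle\le\theta^{r/2}\|h\|^2.$$
Let $r\to\infty$. Then $\mathcal T_e$ is independent of $\sigma$, and so it is trivial.

To prove (1), let $w^\omega$, $i^\omega$ and $I^\omega$ be the density, log-density and information of $(\mathcal T_e,\mathcal T_{\bar e})$. Let $Q$ be the product of the laws of $\mathcal T_e^+$ and $\mathcal T_{\bar e}^+$, and put $\phi(w)=w\log w-w+1$. For $A,\eta>0$,
$$I^\omega\le I^\omega\mathbf 1_{I_e>\eta}+\mathbb E[i^\omega;\,i^\omega>A]+\mathbf 1_{I_e\le\eta}\,\mathbb E_Q[\phi(w^\omega);\,w^\omega\le e^A].\tag{7}$$
We bound the means of the three terms in turn.

*First term.* By (5) and the chain rule, $I^\omega\le\sum_{u\in S^\omega}I_u$. The same holds on the other side of $e$. Average over $\omega$, and apply Lemma 2 with $\varphi_u=I_u$ and $B=\{I_e>\eta\}$. If $J^+/\eta\le\delta_r$, the term has mean at most $2\theta^rJ^+$.

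*Second term.* Order $S^\omega$, and write $L_u=\mathcal T^+_u$, $L=\bigvee_{S^\omega}L_u$ and $R=\mathcal T_{\bar e}^+$. Let $i(\cdot\,;\cdot)$ and $\mathrm{tc}$ denote the log-densities whose means are $I$ and $\mathrm{TC}$. The chain rule gives
$$\sum_{u\in S^\omega}i_u-i^\omega=\sum_{u\in S^\omega}\big[i_u-i(L_u;R,L_{<u})\big]+\mathrm{tc}((L_u))+\big[i(L;R)-i^\omega\big].$$
Each summand on the right has the form $\ell=\log(dP/dP')$, where $P$ is the true law and $\mathrm{KL}(P\|P')\le N$. So does $i_e-i^\omega$. For $t\ge1$, any such $\ell$ satisfies
$$P(\ell<-t)\le e^{-t}P'(\ell<-1)\le4e^{-t}N,$$
because $\phi\ge1/4$ on $[0,1/e]$.

Let $E$ be the sum of $(-\ell-t)_+$ over all these terms, for both sides of $e$. Then $\mathbb EE\le C_re^{-t}J^+$. Put $\varphi_u=(i_u-1)_+$ and $A=2(d^r+2)(t+1)$. On the event $i^\omega>A$ we have
$$i^\omega\le2\sum_{u\in S^\omega}\varphi_u+2E$$
for either side, and also $i^\omega\le2E$ if $i_e\le1$.

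Comparison with $\phi$ shows that $\mathbb E\varphi_u\le J^+$ and $\mathbb P(i_e>1)\le3J^+$. Average over $\omega$ and apply Lemma 2 with $B=\{i_e>1\}$. If $3J^+\le\delta_r$, the second term has mean at most $(4\theta^r+C_re^{-t})J^+$.

*Third term.* Here we use a larger radius $r'$ in the definitions of $\omega$ and $N$. Put $g^\omega=(w^\omega-1)/(w^\omega+1)$. Then $|g^\omega|\le1$ and $\mathbb E_Q(g^\omega)^2\le2I_e$. Since $\phi(w)\le(w-1)^2$, the expectation in the third term, averaged over $\omega$, is at most
$$(e^A+1)\,\mathbb E_Q\big[(w_e-1)\,\mathbb E_\omega g^\omega\big].\tag{8}$$

Regard $g^\omega$ as a function of a left and a right variable. Split it as $g_1^\omega+g_2^\omega+g_3^\omega$ in the following way. The function $g_1^\omega$ is its restriction to the left values whose section has $L^2$ norm at most $\kappa$. The function $g_2^\omega$ is the restriction of the remainder to the right values where the section of $g^\omega$ has norm at most $\kappa$. By Markov's inequality on each side, $\mathbb E_Q(g_3^\omega)^2\le(2I_e/\kappa^2)^2$.

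View $g_1^\omega$ as a Hilbert-valued function of the left branches in $S^\omega$, of norm at most $\kappa$. The joint law of all left branches is within relative entropy $N$ of the product of its marginals, and hence within squared Hellinger distance $N$. Passing between these two laws changes the $L^2$ norm of a function bounded by $2\kappa$ by at most $2\kappa\sqrt N$.

Apply (6) under the product law and pass back. This gives a function $m_1$ of the right variable alone, with $|m_1|\le1$ and
$$\mathbb E_Q(\mathbb E_\omega g_1^\omega-m_1)^2\le C(\theta^{r'}I_e+\kappa^2N).$$
The same argument for $g_2^\omega$ gives a function $m_2$ of the left variable. Thus $v=\mathbb E_\omega g^\omega-m_1-m_2$ satisfies $|v|\le3$ and
$$\mathbb E_Qv^2\le C\big(\theta^{r'}I_e+\kappa^2N+I_e^2/\kappa^4\big).$$

Functions of one side are orthogonal to $w_e-1$, so we may replace $\mathbb E_\omega g^\omega$ by $v$ in (8). Use Young's inequality $(w-1)y\le\phi(w)+e^y-1-y$ with $y=\lambda v$. The third term then has mean at most
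$$(e^A+1)\Big(\frac1\lambda+C\lambda e^{3\lambda}\big(\theta^{r'}+C_{r'}\kappa^2+\eta/\kappa^4\big)\Big)J^+ .$$

Choose $r,t,\lambda,r',\kappa,\eta,\eta_0$ in this order. Each term of (7) then has mean at most $\varepsilon J^+/3$. ∎

A *tail statistic* is a finite-valued isomorphism-invariant function $\xi_e$ of the labelled marked branch that is $\mathcal T_e$-measurable given the marks. The marks are distinct and so break all symmetries. Hence tail statistics generate $\mathcal T_e$.

Each tail statistic can be approximated in probability by a function $\hat\xi_e$ of a bounded part of the branch. For two labellings of $\mathcal G_{p^*}$, let $\rho$ be the probability that their values of $\hat\xi$ differ at a uniform half-edge, with fresh marks. This is a pseudometric, bounded by a constant times the normalised Hamming distance.

**Proposition 3.** *Let $\xi$ be a sufficiently fine tail statistic, let $\alpha>0$ be sufficiently small, and suppose $\mathbb P(\hat\xi\ne\xi)\le\alpha/100$. Then there are an integer $k$ and a neighbourhood $\mathcal N$ of the law of $\sigma$ on the cluster of $\mathbb T_{p^*}$ with the following property. With probability tending to one, $\mathcal G_{p^*}$ has no $k$ labellings with local statistics in $\mathcal N$ and pairwise distances $\rho\in[\alpha/10,\alpha]$.*

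*Proof.* Suppose this fails for every $k$ and $\mathcal N$. By compactness and Ramsey's theorem, we obtain an attainable sequence $(\sigma^j)$ all of whose subsequences have the same law. Each term has law $\nu$, and the pairwise distances lie in $[\alpha/10,\alpha]$. By Ryll-Nardzewski's theorem [21], a sequence with the same law as all its subsequences is exchangeable. We also have
$$0<\mathbb P\big(\xi_e(\sigma^1)\ne\xi_e(\sigma^2)\big)\le2\alpha.\tag{9}$$

Let $\sigma'$ be a fresh sample from $\nu(\cdot\mid\mathcal T)$ on the root cluster of $\mathbb T_p$, where $\mathcal T$ is the tail of $\sigma$. Its tail statistics equal those of $\sigma$. We claim that for every $R$,
$$\tfrac{d\gamma}2J^+\le f_R(\sigma'\mid\mathcal Z)-f(\sigma\mid\mathcal T).\tag{10}$$

To prove this, apply Proposition 1 independently to $\sigma^1,\dots,\sigma^k$ on the finite graph. Call the resulting tuple $\mathbf W$. All entropies in this computation are conditional on the half-edge classes. We have
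$$kn\big(f(\sigma\mid\mathcal T)-\varepsilon\big)-o(n)\le H(\mathbf W\mid M_1)-I(\mathbf W;M_3\mid M_1,M_2).$$

For the first term, give each node its $\mathbf W$-labelled ball $B_R$ in $\mathcal G_p$. These data have entropy at most $n$ times that of a typical ball. They also colour each open half-edge by the labels on $B_R(x)\cap B_R(y)$, and the two colours on an edge determine each other. Lemma 1 gives
$$H(\mathbf W\mid M_1)\le n\big(f_R(\mathbf W)+O(1)\big)+o(n),$$
where $O(1)$ accounts for the shapes and orderings of balls and does not depend on $k$.

For the second term, fix $r$ and a local approximation $\hat\xi'$ to any tail statistic $\xi'$. Colour each half-edge $e$ of class 3 by the values $\hat\xi'_u(W^j)$ for $u\in S_r(e)$ and $j\le k$. Lemma 1 bounds the term below by $d\gamma n/2$ times the information between opposite colours, up to $o(n)$.

Divide by $kn$, let $n\to\infty$, and then let $k\to\infty$. For finite-valued variables that are independent and identically distributed given $\mathcal Z$, the entropy per term tends to the conditional entropy given $\mathcal Z$.

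Next let $\varepsilon\to0$, with the radius in Proposition 1 large enough for both $R$ and $\hat\xi'$, and then let $\hat\xi'\to\xi'$. By Proposition 1(1), $f_R(W\mid\mathcal Z)\to f_R(\sigma'\mid\mathcal Z)$, and $\hat\xi'_u(W)=\xi'_u(\sigma)$ with probability tending to one. Taking the supremum over $\xi'$ and $r$ proves (10).

We bound the right side of (10) in two ways.

First, it is small. Choose $R$ so that $f_R(\sigma\mid\mathcal T)$ is close to $f(\sigma\mid\mathcal T)$. Let $\boldsymbol\xi$ list the values of $\xi$ on the $d$ half-edges at $x$. Then
$$f_R(\sigma'\mid\mathcal Z)-f_R(\sigma\mid\mathcal T)\le I(\sigma'_{B_R};\mathcal T\mid\mathcal Z)\le H(\boldsymbol\xi\mid\mathcal Z)+I(\sigma_{B_R};\mathcal T\mid\boldsymbol\xi).$$
The last term is small when $\xi$ is fine enough. The term before it is then small when $\alpha$ is, by (9) and Fano's inequality. These choices depend only on $\nu$ and $p$. So we may assume that $J^+\le\eta_0(\gamma/2,d,p)$.

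Second, let $R\to\infty$. Apply (2), given $\mathcal Z$, to the branches of $\sigma'$ and their tails. The information across an edge equals
$$J+2K+I(\mathcal B_e;\mathcal B_{\bar e}\mid\mathcal T),$$
where $K$ is the information between a branch of $\sigma'$ and $\mathcal T$, given its own tail and $\mathcal Z$. Since $\sigma'$ is independent of $Z$ given $\mathcal T$, we have $K\le I(\mathcal B_e;\mathcal T\mid\mathcal T_e)<\infty$. So (1) applies to $\sigma'$ given $\mathcal Z$.

Expand the total correlation in (1) by (2) in the same way. It contains the term $dpK$, which cancels against the edge term. What remains is
$$f(\sigma'\mid\mathcal Z)-f(\sigma\mid\mathcal T)=\tfrac{dp}2J-\mathrm{TC}\big((\mathcal T_e)_{e\text{ open, entering }x}\mid\mathcal Z\big)\le\tfrac d2J .$$

With (10) this gives $\gamma J^+\le J$, whereas Proposition 2(1) gives $J\le\gamma J^+/2$. Hence $J^+=0$. By Proposition 2(2), $\xi_e(\sigma^1)=\xi_e(\sigma^2)$ almost surely. This contradicts (9). ∎

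## VII. Stable models and GCNNs

A labelled graph defines an invariant law on $[c]^{\mathbb T}$, by lifting the labels to the universal cover at a uniform root. Call $\nu$ a *limit law* of $\Phi_n$ if, along a subsequence, this law lies in each neighbourhood of $\nu$ with probability bounded away from zero. Limit laws satisfy the standing assumptions of Sec. IV for every $p$. The next proposition is the only place where stability is used.

**Proposition 4.** *If $\nu$ is a limit law of a stable sequence, then its tail $\mathcal T$ is trivial for every $p<1$.*

*Proof.* Take $\xi,\alpha,\hat\xi,k,\mathcal N$ as in Proposition 3. Given $\mathcal G_{p^*}$, fix an ordered maximal $\alpha/10$-separated set among the labellings with statistics in $\mathcal N$. Call its members centres. With high probability, every labelling has fewer than $k$ centres within distance $\alpha/2$.

Draw $t$ uniformly from $[\alpha/5,3\alpha/10]$. Assign each labelling to the first centre within distance $t$, or to $\bot$ if there is none. Two labellings at distance $\rho$ get different assignments with probability at most $10k\rho/\alpha$. Let $V$ be the assignment of $\Phi_n(\mathcal G)$. Along the subsequence, $\mathbb P(V\ne\bot)$ is bounded away from zero.

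Rewire two uniform edges of class 4, and let $V'$ be the new assignment. The graph $\mathcal G_{p^*}$ and the centres are unchanged. The marks are independent of the graph, so this is a uniform random rewiring of $\mathcal G$. Stability gives $\mathbb P(V\ne V')\to0$.

Colour the half-edges by $\hat\xi(V)$, with fresh marks on $\mathcal G_{p^*}$. Rewiring is reversible, and reversal exchanges the deleted edges with the added ones. So on the event $V=V'\ne\bot$, the colours on a deleted edge have the same law as those on an added edge. Given only $V\ne\bot$, these two laws differ by $o(1)$.

Let $\pi$ be the law of $(\xi_e,\xi_{\bar e})$ under $\nu$. We may shrink $\mathcal N$ so that, for each centre, the colours on edges of $\mathcal G_{p^*}$ have law within $O(\alpha)$ of $\pi$. When $V\ne\bot$, the same is then true of $\Phi_n(\mathcal G)$.

The classifier does not see the marks, and $\hat\xi_e$ does not use the mark of $e$. So for $\Phi_n(\mathcal G)$ the colours on edges of class 4 have the same empirical law as those on other edges, up to $o(1)$. Passing back to $V$, the colours on a deleted edge have law within $O(\alpha/\gamma)$ of $\pi$.

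An added edge joins two asymptotically independent uniform half-edges of class 4. Its colours therefore have law within $O(\alpha/\gamma)$ of the product of the marginals of $\pi$.

Letting $\alpha\to0$ shows that $\pi$ is a product law. As $\xi$ is arbitrarily fine, $\mathcal T_e$ and $\mathcal T_{\bar e}$ are independent. This holds for every $p$, and $\mathcal T_e^+$ is contained in the tail at parameter $p^+$. So $J^+=0$ with constant $Z$, and Proposition 2(2) applies. ∎

*Proof of Theorem 1.* Let $\mathcal L_R$ be the closure of the set of radius-$R$ laws produced by local rules on $\mathbb T$. Let $\nu$ be a limit law of $\Phi_n$.

By Propositions 4 and 1, a local rule that reads only independent random variables approximates $\nu$ on the radius-$R$ ball of $\mathbb T_p$. The edge marks can be generated from node seeds. As $p\to1$, this ball is the full ball with probability tending to one. So the radius-$R$ marginal of $\nu$ lies in $\mathcal L_R$. The space of invariant laws is compact, so the distance from $\mathrm{st}_R(\mathcal G,\Phi_n(\mathcal G))$ to $\mathcal L_R$ tends to zero in probability.

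The set $\mathcal L_R$ lies in a finite-dimensional simplex. It therefore has a finite $\varepsilon/2$-net consisting of local rules with finite-valued seeds. It remains to realise each of these rules as a GCNN, which is standard [19], [20].

If the rows of $\mathbf X$ are one-hot colours, then $(d+1)\tilde{\mathbf\Delta}\mathbf X-\mathbf X$ counts the colours of the neighbours. Two ReLU layers compute any one-hot function on a finite set, so they perform one round of colour refinement. After $D$ rounds, the colour of a node determines its seeded ball of radius $D$ whenever that ball is a tree. A final layer applies the rule. The local statistics of this network on $\mathcal G$ converge in probability to those of the rule on $\mathbb T$. ∎

We finish with two consequences. A *local objective* is a continuous function $h$ of $\mathrm{st}_R$. Examples are the fraction of edges in a cut, the fraction of properly coloured edges, and the density of selected nodes with no selected neighbour. Write $\mathrm{loc}(h)=\max_{\mathcal L_R}h$. Theorem 1 gives the following at once.

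**Corollary 1.** *For every $d\ge3$, every local objective $h$ and every $\varepsilon>0$, a stable sequence of classifiers exceeds $\mathrm{loc}(h)+\varepsilon$ with probability tending to zero. A fixed GCNN, for which each rewiring changes $O(1)$ predictions, reaches $\mathrm{loc}(h)-\varepsilon$ with probability tending to one.*

**Corollary 2.** *In the configuration model, let $\mathbf Y\in\mathbb R^{n\times c}$ be a polynomial of degree $D=o(n)$ in the adjacency matrix, with $\mathbb E\|\mathbf Y\|_F^2=O(n)$. Then Theorem 1 and Corollary 1 apply to $\mathbf Y$ after clipping and randomised rounding.*

*Proof.* A uniform transposition $\tau$ of half-edges performs a random rewiring, except with probability $1/(dn-1)$. Let $T$ be its averaging operator. If $\mathbf 1_P$ indicates that the matching contains a partial matching $P$, then $T\mathbf 1_P=\mathbb E_\tau\mathbf 1_{\tau P}$.

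So on polynomials of degree at most $D$, the operator $T$ is a quotient of the symmetric Markov chain $P\mapsto\tau P$ on partial matchings with at most $D$ edges. That chain holds with probability at least $1-4D/(dn)$, so its eigenvalues are at least $1-8D/(dn)$. Therefore
$$\mathbb E\|\mathbf Y(\mathcal G)-\mathbf Y(\mathcal G')\|_F^2=O(D/n)\,\mathbb E\|\mathbf Y\|_F^2=o(n).\qquad∎$$

The condition $\delta(\Phi_n)\to0$ cannot be replaced by $\delta(\Phi_n)\le\delta_0$ for any fixed $\delta_0>0$. Consider the classifier that returns a maximum independent set with probability $\delta_0$ and the empty set otherwise. It has sensitivity at most $\delta_0$, and for large $d$ it violates Corollary 1, by [7].

## VIII. Discussion

We have proved a converse to the stability of GCNNs under edge rewiring. On random regular graphs, changing $o(n)$ predictions per rewiring, changing $O(1)$ predictions per rewiring, and being a GCNN of fixed size all allow the same local statistics in the limit. A model that improves on every GCNN for a local objective must have sensitivity bounded away from zero.

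The theorem concerns local statistics and does not assert agreement node by node. The number of classes is fixed, and the use of compactness gives no bound on the size of the networks. The graph must also be free of hidden structure, because the proof uses that rewiring preserves its law. Explicit bounds on depth, and versions for general degree sequences and for random constraint satisfaction problems, are natural next steps.
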